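# The Price of Regret-Upper-Bounds in Gradient-Based Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable gradient-based meta-learning methods tune an upper bound on the within-task regret instead of the regret itself. We determine, up to universal constants, how much of the difference any meta-learner can recover on convex tasks. Suppose that gradient descent with step-size $\eta$, started from its best initialization, has expected regret $r$ on tasks of $m$ i.i.d. $G$-Lipschitz losses, and let $\xi=\eta G^2m$. Apart from two trivial caps, the best task-averaged regret attainable from arbitrarily many tasks is $\Theta(r+r^{1/3}\xi^{2/3})$. With subexponentially many gradient queries a further term $\sqrt{r\xi\log m}$ is necessary, and a variant of Reptile attains the resulting rate without knowing $r$ or $\eta$. We also give matching bounds for smooth realizable tasks and for adversarial tasks.

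## 1 Introduction

In *gradient-based meta-learning* (GBML), past tasks are used to choose the point from which gradient descent starts on the next one [10, 19]. The natural goal is to do as well as the best starting point. This is hard to analyze even for convex losses, because the performance of gradient descent is a nonconvex function of its initialization.

The ARUBA framework of Khodak, Balcan, and Talwalkar [15] avoids this difficulty. It replaces the regret of online gradient descent (OGD) with initialization $\phi$ and step-size $\eta$ by the convex upper bound

$$\mathbf U(\phi,\eta)=\frac{\|\theta^*-\phi\|^2}{2\eta}+\eta G^2m,\tag{1}$$

where $\theta^*$ is the task's optimum, $m$ its number of losses, and $G$ their Lipschitz constant. The resulting methods compete with the best average value of (1).

However, the *actual* regret $r$ of the best initialization can be far smaller than (1). How far could these guarantees be improved by a method that aimed at $r$ itself? Table 1 gives the answer in terms of $r$ and the second term of (1), $\xi=\eta G^2m$.

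| Tasks | Unrestricted meta-learner | Subexponentially many queries |
|---|---|---|
| i.i.d., Lipschitz | $r+r^{1/3}\xi^{2/3}$ | $r+r^{1/3}\xi^{2/3}+\sqrt{r\xi\log m}$ |
| i.i.d., $\beta$-smooth, realizable | $r$ | $r(1+\eta\beta\log m)$ |
| adversarial, Lipschitz (excess over $r$) | $\xi$ | $\xi\sqrt m$ |

*Table 1: Optimal task-averaged regret, up to universal constants. The theorems give the ranges of $\eta$ and the trivial caps.*

- **A Converse to the Regret-Upper-Bound:** If OGD has low regret on an i.i.d. task, then there is a low-risk point near its initialization. As a result, an ARUBA-style method has a guarantee in terms of the actual regret of every initialization and step-size. This extends to full-matrix preconditioners.
- **A Cube-Root Law:** No amount of data or computation recovers $r$ itself. For example, take $G=1$, the unit ball, and the usual step-size $1/\sqrt m$. If some initialization has constant regret, the optimal meta-learner has regret $\Theta(m^{1/3})$.
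- **The Cost of Efficiency:** The first term of (1) can be replaced by the actual regret at the cost of a constant factor. With subexponentially many queries the cost is exactly $\Theta(\sqrt{\log m})$. For smooth and adversarial tasks the two kinds of meta-learner differ by factors of up to $\log m$ and $\sqrt m$.

The lower bounds allow any within-task algorithm and grant the oracle for task optima assumed in [15].

### 1.1 Related Work

**Regret-Upper-Bounds:** The guarantees of [6, 15, 16] depend on how spread out the task optima are, and [16] has a worst-case lower bound in terms of that spread. Denevi et al. [7, 8] allow arbitrary comparators, and [8] removes tuning at a logarithmic cost. Our meta-update uses the primal-dual idea of [7], applied also to the step-size. These works do not compare the meta-learner with the actual regret of gradient descent. Saunshi et al. [20] construct convex environments in which no initialization is good. In ours a good initialization exists but cannot be found.

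**Learning the Actual Performance:** Finn et al. [11] learn the best initialization for one short step on smooth, strongly convex losses. Other analyses find stationary points of the multi-step objective [14] or optimize a Moreau envelope instead [17]. Data-driven algorithm design bounds the number of tasks needed to tune gradient descent on structured function classes [12, 22]. To our knowledge, the optimal rates for general convex losses were not known.

**Techniques:** Using an earlier iterate as a comparator comes from last-iterate analysis [21]. Bassily et al. [2] showed that nonsmooth gradient trajectories can separate by order $\eta\sqrt k$ in $k$ steps, and by no more. Lemmas B.1 and C.3 build on the two halves of their argument. The latter also borrows exponentially large maxima [9] and the steering of gradient descent by small perturbations [1]. Hiding a random direction from an oracle is classical [18], and the logarithmic drift of gradient descent on exponential tails is familiar from [23].

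## 2 Competing with the Actual Regret

Let $\Theta\subset\mathbb R^d$ be the Euclidean ball of radius $D$ about the origin. A meta-learner faces $T$ tasks of $m\ge30$ rounds each. In round $i$ of task $t$ it plays $\theta_{t,i}\in\Theta$ and then receives a convex loss $\ell_{t,i}$. Each loss comes with a fixed choice of subgradients $\nabla\ell$. Unless stated otherwise we rescale to $G=1$, so that $\|\nabla\ell\|\le1$ on $\Theta$ and $\xi=\eta m$. Logarithms are natural.

In the **statistical setting** [3], tasks $\mathcal P_t$ are drawn i.i.d. from an environment $\mathcal Q$, and the losses of task $t$ are drawn i.i.d. from $\mathcal P_t$. Write $\ell_{\mathcal P}=\mathbb E_{\ell\sim\mathcal P}\ell$ for the risk and $\Delta_{\mathcal P}=\ell_{\mathcal P}-\min_\Theta\ell_{\mathcal P}$ for the excess risk. The **task-averaged regret** is

$$\bar{\mathbf R}_T=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^m\Delta_{\mathcal P_t}(\theta_{t,i}).$$

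We consider two kinds of possibly randomized meta-learner:

1. **Unrestricted:** It sees each loss function in full after acting and has unlimited computation.
2. **Query-limited:** It may query values and subgradients of any loss received so far, at points of $\Theta$, at most $\frac1{20}e^{d/64}$ times in total. After each task it is also given the minimum-norm minimizer of that task's total loss.

**The Benchmark:** For $H\succ0$ let $\|v\|_H^2=v^\top Hv$. The algorithm $\mathrm{OGD}(\phi,H)$ [24] plays $\psi_1=\phi$, and $\psi_{i+1}$ is the $\|\cdot\|_{H^{-1}}$-projection of $\psi_i-H\nabla_i$ onto $\Theta$, where $\nabla_i=\nabla\ell_i(\psi_i)$. For every $u\in\Theta$ it satisfies the standard inequality

$$\ell_i(\psi_i)-\ell_i(u)\le\tfrac12\|\psi_i-u\|_{H^{-1}}^2-\tfrac12\|\psi_{i+1}-u\|_{H^{-1}}^2+\tfrac12\|\nabla_i\|_H^2.\tag{2}$$

Its **actual regret** is $\mathbf R(\phi,H)=\mathbb E\sum_{i\le m}\Delta_{\mathcal P}(\psi_i)$ for $\mathcal P\sim\mathcal Q$. We write $\eta$ in place of $H=\eta I$. An **$(r,\eta)$-environment** is one with $\mathbf R(\phi,\eta)\le r$ for some $\phi\in\Theta$.

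We say that the **optimal rate** is $\Theta(\rho)$ if the following hold for universal constants $c,C>0$:

- Some meta-learner has $\bar{\mathbf R}_T\le C\rho+o_T(1)$ uniformly over $(r,\eta)$-environments.
- For every $d\ge4m$, every $T$, and every meta-learner of the given kind, some $(r,\eta)$-environment forces $\bar{\mathbf R}_T\ge c\rho$.

Meta-learners may know $r$ and $\eta$. Our query-limited upper bounds use one query per round and have $o_T(1)$ terms independent of $d$. They therefore respect the query budget once $d\ge64\log(20mT)$.

**Remark 2.1.** The version of OGD in [15] projects lazily. Our lower bounds hold for that benchmark too, since their trajectories either never project or are analyzed only through the signs of their coordinates.

## 3 A Converse to the Regret-Upper-Bound

Inequality (2) says that a good point near $\phi$ implies low regret. Our upper bounds rest on the reverse implication.

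**Lemma 3.1.** *Fix a task $\mathcal P$. Let $r_{\mathcal P}$ be the expected regret of $\mathrm{OGD}(\phi,H)$ on it, and let $\kappa_{\mathcal P}=\sup_{\theta\in\Theta}\mathbb E_{\ell\sim\mathcal P}\|\nabla\ell(\theta)\|_H^2$. For every integer $L\ge0$ with $2^L\le m/2$ there is $u\in\Theta$ with*

$$\Delta_{\mathcal P}(u)\le2^{-L}r_{\mathcal P}\qquad\text{and}\qquad\|u-\phi\|_{H^{-1}}\le\sqrt{6Lr_{\mathcal P}}+5\sqrt{\kappa_{\mathcal P}}\,(2^{L/2}-1).$$

*Proof.* Let $e_i=\mathbb E\Delta_{\mathcal P}(\psi_i)\ge0$. For $i<j$, sum (2) over rounds $i,\dots,j-1$ with comparator $\psi_i$, which is independent of the losses in those rounds. This gives

$$\mathbb E\|\psi_j-\psi_i\|_{H^{-1}}^2\le\sum_{q=i}^{j-1}\Big(2(e_i-e_q)+\mathbb E\|\nabla_q\|_H^2\Big)\le(j-i)(2e_i+\kappa_{\mathcal P}).\tag{3}$$

For $0\le l\le L$, let $r_l$ be the sum of $e_i$ over $2^l\le i<2^{l+1}$, and let $i_l$ minimize $e_i$ over that range. Then $i_0=1$, $e_{i_l}\le2^{-l}r_l$, and $i_{l+1}-i_l\le3\cdot2^l$. By (3),

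$$\mathbb E\|\psi_{i_L}-\phi\|_{H^{-1}}\le\sum_{l<L}\Big(\sqrt{6r_l}+\sqrt{3\cdot2^l\kappa_{\mathcal P}}\Big).$$

Bound the first sum by Cauchy–Schwarz, using $\sum_lr_l\le r_{\mathcal P}$, and the second as a geometric series. Both claims then follow from Jensen's inequality with $u=\mathbb E\psi_{i_L}$. ∎

The point $u$ need not be near the task's optimum, and it depends on the unknown $\phi$. We therefore need a meta-learner that competes with all comparators at once.

> **Algorithm 1** (Reptile with a learned step-size). Set $\phi_1=0$ and $\gamma_1=D$. For each task $t\in[T]$:
>
> 1. Run $\mathrm{OGD}(\phi_t,\gamma_t)$, observing gradients $\nabla_{t,i}$ and the final point $\theta_{t,m+1}$.
> 2. Set $s_t=(\theta_{t,m+1}-\phi_t)/\gamma_t$.
> 3. Set $\phi_{t+1}=\mathrm{Proj}_\Theta\big(\phi_t+\frac D{m\sqrt T}s_t\big)$.
> 4. Set $\gamma_{t+1}=\mathrm{Proj}_{[D/\sqrt T,\,D]}\big(\gamma_t+\frac D{m^2\sqrt T}(\|s_t\|^2-\sum_i\|\nabla_{t,i}\|^2)\big)$.

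Define the two rates

$$\rho_{\rm unr}=\min\big\{mr,\ \ r+r^{1/3}\xi^{2/3},\ \ D\sqrt m\big\},$$

$$\rho_{\rm qry}=\min\big\{mr,\ \ r+r^{1/3}\xi^{2/3}+\sqrt{r\xi\log m},\ \ D\sqrt m\big\}.$$

The cap $mr$ comes from never leaving the best initialization. The cap $D\sqrt m$ comes from learning each task separately.

**Theorem 3.1.** *In every environment, simultaneously for all $\phi\in\Theta$ and $\eta>0$, Algorithm 1 achieves*

$$\bar{\mathbf R}_T\le O(\rho_{\rm qry})+\frac{Dm^2}{\sqrt T}\qquad\text{for}\qquad r=\mathbf R(\phi,\eta),\quad\xi=\eta m.$$

Nothing is assumed about the task optima, which may be spread over all of $\Theta$. When they do have a small variance $V^2$, Proposition B.1 shows that the same algorithm keeps the limiting $O(V\sqrt m)$ guarantee of [15].

**Learning the Geometry:** Lemma 3.1 holds for any $H$, so the result extends to the preconditioners of [15, Section 4].

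**Theorem 3.2.** *There is a meta-learner using one gradient per round such that, in every environment and for all $\phi\in\Theta$ and $H\succ0$,*

$$\limsup_{T\to\infty}\bar{\mathbf R}_T=O\Big(r+r^{1/3}\xi_H^{2/3}+\sqrt{r\xi_H\log m}\Big)\qquad\text{for}\qquad r=\mathbf R(\phi,H),\quad\xi_H=m\,\mathbb E\kappa_{\mathcal P}.$$

## 4 Optimal Rates for Statistical Learning-to-Learn

We now show that every term of $\rho_{\rm qry}$ is necessary. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 4.1.** *For all $r>0$ and $0<\eta\le D$, the optimal rate for unrestricted meta-learners is $\Theta(\rho_{\rm unr})$.*

In the lower bound, each task has at least $2m$ random labels and each loss reveals one of them. The losses also contain a large table of candidate labelings, and one coordinate of the initialization selects a row. Gradient descent copies the selected row into its parameters in $k$ steps, moving a distance of order $\eta\sqrt k$. One row is correct on every task, but the table is so large that many others agree with all past data. The benchmark thus pays for $k$ rounds and the meta-learner for $m$. Optimizing $k$ gives the cube root.

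The case $k=1$ bears on the interpretation of [15, Theorem 4.1]. That bound contains $\sum_i\|\nabla_{t,i}\|_H^2$, evaluated along the meta-learner's own actions, and its limit is described there as corresponding to running the best $(\phi,H)$ on each task. No method can achieve the same bound with the gradients that this competitor would have seen.

**Corollary 4.1.** *For every $d\ge4m$, every $T$, and every meta-learner, there are an environment and a point $\phi$ with the following properties. On every task, the gradients of $\mathrm{OGD}(\phi,\eta)$ with $\eta=D$ satisfy $\frac1{2\eta}\|\theta^*-\phi\|^2+\eta\sum_i\|\nabla_i\|^2\le3D$. Yet $\bar{\mathbf R}_T\ge D\sqrt m/140$.*

Theorem 3.2 is a form of this comparison that does hold. The remaining term of $\rho_{\rm qry}$ is due to the limit on queries.

**Theorem 4.2.** *For all $r>0$ and $0<\eta\le D$, the optimal rate for query-limited meta-learners is $\Theta(\rho_{\rm qry})$, and Algorithm 1 attains it.*

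Here the good initialization lies at the top of an exponential slope, hidden in a small cap of the ball. Descending the slope writes the labels into the parameters. It moves the iterate a distance of order $\sqrt{\eta r\log m}$ at cost $r$, which matches Lemma 3.1.

By (2), the expectation of (1) is at least $\mathbf R(\phi,\eta)+\xi/2$. It is therefore natural to ask for the stronger guarantee $O(r+\xi)$. Theorem 4.1 shows that this is attainable. Theorem 4.2 with $r=\xi$ shows that query-limited methods can miss it by a factor of $\sqrt{\log m}$, and Algorithm 1 never misses it by more.

**Smooth Tasks:** The separation persists for smooth losses. Call an environment *smooth and realizable* if its losses are nonnegative, convex, and $\beta$-smooth on $\mathbb R^d$, and every task has zero risk somewhere in $\Theta$. No separate Lipschitz bound is imposed.

**Theorem 4.3.** *Over smooth and realizable environments with $\eta\le1/\beta$, the optimal rate is $\Theta(\min\{r,\beta D^2\})$ for unrestricted meta-learners and $\Theta(\min\{r(1+\eta\beta\log m),\beta D^2\})$ for query-limited ones. Algorithm 1 attains the latter when the losses are scaled so that $2\beta D=1$.*

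## 5 Optimal Rates for Adversarial Tasks

Now let the losses be an arbitrary fixed sequence. Regret can be negative here, so we measure the **excess loss**

$$\mathcal E_T=\frac1T\Big(\mathbb E\sum_{t,i}\ell_{t,i}(\theta_{t,i})-\inf_{\phi\in\Theta}\sum_{t,i}\ell_{t,i}(\psi_{t,i}^\phi)\Big),$$

where $\psi_{t,i}^\phi$ are the iterates of $\mathrm{OGD}(\phi,\eta)$ on task $t$. Optimal rates are defined as before, with $\mathcal E_T$ in place of $\bar{\mathbf R}_T$ and loss sequences in place of environments.

**Theorem 5.1.** *For $0<\eta\le D/\sqrt m$, the optimal excess loss is $\Theta(\xi)$ for unrestricted meta-learners and $\Theta(\min\{\xi,D\}\sqrt m)$ for query-limited ones.*

With unlimited computation, the unavoidable loss is thus of the same order as the second term of (1). Limiting queries costs much more than in the statistical setting. At $\eta=D/m$, an unrestricted meta-learner comes within $O(D)$ of the best initialization, while a query-limited one cannot improve on the single-task rate $D\sqrt m$.

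## 6 Conclusion

We have determined how closely a meta-learner can approach the actual regret of well-initialized gradient descent. On i.i.d. convex tasks, optimizing a regret-upper-bound is optimal among query-limited methods, provided that the bound's comparator is left free. Our lower bounds are worst-case statements in dimension $d\ge4m$, and we have not optimized the $o_T(1)$ terms. Fixed dimension, smooth tasks with noise, and non-Euclidean mirror maps remain open.

## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[3] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[4] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

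[5] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[6] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[7] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.

[8] G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[10] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[11] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.

[12] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM J. Computing, 2017.

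[13] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[14] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.

[15] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[16] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

[17] K. Mishchenko, S. Hanzely, P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[19] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999.

[20] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

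[21] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

[22] D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084.

[23] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Background

We use three standard facts.

**Fact A.1** [24]. The regret of $\mathrm{OGD}(\phi,\eta)$ against $u$ is at most $\frac1{2\eta}\|u-\phi\|^2+\frac\eta2\sum_i\|\nabla_i\|^2$. This follows by summing (2). It holds on any closed convex domain, even if each loss depends on the current action.

**Fact A.2** [4, Chapters 2 and 4]. Suppose that in each of $T$ rounds the losses of $N$ experts lie in an interval of length $B$. Then exponential weights has expected regret at most $B\sqrt{T\log N}$.

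We apply Fact A.2 with one round per task and with deterministic within-task algorithms as experts, so $B=2Dm$. The experts are indexed by a $\delta$-net of $\Theta$, of size at most $(3D/\delta)^d$ for $\delta\le D$. The cost per task is at most $2Dm\sqrt{d\log(3D/\delta)/T}$.

**Fact A.3** (see e.g. [13] for the second part). If $\ell$ is nonnegative, convex, and $\beta$-smooth on $\mathbb R^d$, then $\|\nabla\ell\|^2\le2\beta\ell$. Moreover, $\theta\mapsto\theta-\eta\nabla\ell(\theta)$ is nonexpansive for $\eta\le2/\beta$.

Throughout the appendices we write $k^*=m(r/\xi)^{2/3}$, so that

$$\frac{mr}{k^*}=\xi\sqrt{\frac{k^*}m}=r^{1/3}\xi^{2/3}.\tag{4}$$

## B Upper Bounds

### B.1 One Gradient per Round

**Proposition B.1.** *For all loss sequences, all $\phi,u_1,\dots,u_T\in\Theta$, and all $\gamma\in(0,D]$, Algorithm 1 satisfies*

$$\sum_{t,i}\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(u_t)\big)\le\sum_t\Big(\frac{\|u_t-\phi\|^2}{2\gamma}+\frac\gamma2\sum_i\|\nabla_{t,i}\|^2\Big)+Dm^2\sqrt T.$$

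*Proof.* Suppose more generally that task $t$ is handled by $\mathrm{OGD}(\phi_t,H_t)$. Put $s_t=H_t^{-1}(\theta_{t,m+1}-\phi_t)$ and define the linear function

$$F_t(\phi,H)=-\langle s_t,\phi\rangle-\tfrac12\|s_t\|_H^2+\tfrac12\sum_i\|\nabla_{t,i}\|_H^2.$$

Summing (2) bounds the regret against $u_t$ by $\langle s_t,u_t\rangle+F_t(\phi_t,H_t)$. For any $\phi$ and $H\succ0$, Young's inequality gives

$$\langle s_t,u_t\rangle+F_t(\phi,H)\le\tfrac12\|u_t-\phi\|_{H^{-1}}^2+\tfrac12\sum_i\|\nabla_{t,i}\|_H^2.\tag{5}$$

It remains to bound the regret of $(\phi_t,H_t)$ on the functions $F_t$.

Algorithm 1 runs OGD on $F_t(\phi,\gamma I)$ separately in $\phi$ and $\gamma$. Since $\|s_t\|\le m$, the two gradients have norms at most $m$ and $m^2/2$. By Fact A.1 the two regrets are at most $Dm\sqrt T$ and $Dm^2\sqrt T/2$. If $\gamma<D/\sqrt T$, compare with $D/\sqrt T$ instead, which raises the sum of the right-hand sides of (5) by at most $Dm\sqrt T/2$. These three terms total at most $Dm^2\sqrt T$. ∎

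**Proof of Theorem 3.1.** Fix $L$, and let $u_t$ be the point given by Lemma 3.1 for $\mathcal P_t$ and $H=\eta I$. Here $\kappa_{\mathcal P}\le\eta$, so Minkowski's inequality gives

$$V:=\big(\mathbb E\|u_t-\phi\|^2\big)^{1/2}\le\sqrt{6\eta Lr}+5\eta(2^{L/2}-1).$$

Take expectations in Proposition B.1 with $\gamma=V/\sqrt m\le D$, letting $\gamma\to0$ if $V=0$. This gives

$$\bar{\mathbf R}_T-\frac{Dm^2}{\sqrt T}\le\frac{mr}{2^L}+\sqrt{6Lr\xi}+\frac{5\xi(2^{L/2}-1)}{\sqrt m}.\tag{6}$$

The choice $L=0$ gives $mr$, which by (4) is at most $r^{1/3}\xi^{2/3}$ when $k^*<1$. When $k^*\ge1$, take the largest $L$ with $2^L\le\min\{k^*,m/2\}$. By (4), the right-hand side of (6) is then at most

$$4r+7r^{1/3}\xi^{2/3}+\sqrt{6r\xi\log_2m}.$$

Finally, Proposition B.1 with $\phi=0$, $\gamma=D/\sqrt m$, and $u_t$ a risk minimizer gives the cap $D\sqrt m$. ∎

**Proof of Theorem 3.2.** Run OGD, in the Euclidean and Frobenius norms, on the functions $F_t$ over

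$$\Theta\times\{H:T^{-1/10}I\preceq H\preceq T^{1/10}I\}.$$

Treat $d,m,D$ as constants. This set has diameter $O(T^{1/10})$. The gradients have norm $O(T^{1/5})$, because $\|s_t\|\le2DT^{1/10}$. So with a suitable step-size the regret is $O(T^{4/5})$.

For fixed $c>0$, the pair $(\phi,cH)$ lies in the set for all large $T$. With $u_t$ from Lemma 3.1, (5) yields

$$\limsup_T\bar{\mathbf R}_T\le\frac{mr}{2^L}+\frac{\mathbb E\|u_t-\phi\|_{H^{-1}}^2}{2c}+\frac{c\,\xi_H}2.$$

The infimum over $c$ is at most the right-hand side of (6) with $\xi_H$ in place of $\xi$. Choose $L$ as before. ∎

**Proof of the upper bounds in Theorem 4.3.** Scale so that $2\beta D=1$. Almost every loss has zero gradient somewhere in $\Theta$, so it is $1$-Lipschitz on $\Theta$.

By Fact A.3, $\mathbb E\|\nabla_q\|_{\eta I}^2\le2e_q$. Hence (3), and with it Lemma 3.1, holds with $\kappa_{\mathcal P}$ replaced by $0$. Take $m/4<2^L\le m/2$ and apply Proposition B.1 with $\gamma=1/(2\beta)=D$. By Fact A.3 the gradient term is at most half the learner's loss, so

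$$\tfrac12\bar{\mathbf R}_T\le4r+6\eta\beta Lr+Dm^2/\sqrt T.$$

Taking instead $\phi=0$ and $u_t$ a risk minimizer replaces the first two terms by $\beta D^2$.

For the unrestricted bound, Fact A.3 shows that the total loss of $\mathrm{OGD}(\phi,\eta)$ on a task is $m$-Lipschitz in $\phi$. Fact A.2 with $\delta=D/\sqrt T$ then gives $r+o_T(1)$. If $r>\beta D^2$, use Algorithm 1 instead. ∎

### B.2 Unrestricted Meta-Learners

For nonsmooth losses, nearby initializations can perform very differently. A net is still useful if the step-size is increased.

**Lemma B.1.** *Let $\psi_i$ and $y_i$ be the iterates of $\mathrm{OGD}(\phi,\eta)$ and $\mathrm{OGD}(\phi',\gamma)$ on the same losses, where $\gamma>\eta$. For every $k$,*

$$2(\gamma-\eta)\sum_{i\le k}\big(\ell_i(y_i)-\ell_i(\psi_i)\big)+\|y_{k+1}-\psi_{k+1}\|^2\le\|\phi'-\phi\|^2+(\gamma+\eta)^2k.$$

*Proof.* Let $\delta_i=y_i-\psi_i$. Projection is nonexpansive, so

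$$\|\delta_{i+1}\|^2\le\|\delta_i\|^2-2\langle\gamma\nabla\ell_i(y_i)-\eta\nabla\ell_i(\psi_i),\delta_i\rangle+(\gamma+\eta)^2.$$

By convexity, $\langle\nabla\ell_i(\psi_i),\delta_i\rangle\le\ell_i(y_i)-\ell_i(\psi_i)\le\langle\nabla\ell_i(y_i),\delta_i\rangle$. Substitute and sum. ∎

**Proof of the upper bound in Theorem 4.1.** Algorithm 1 attains the caps $mr$ and $D\sqrt m$, which also covers the case $k^*<1$. So assume $k^*\ge1$, and set

$$k=\lceil\min\{k^*,m\}\rceil,\qquad V^2=17\eta^2k+4\eta r.$$

For each $\phi'$ in an $\eta$-net, define an expert with two phases. It first plays the iterates $y_1,\dots,y_k$ of $\mathrm{OGD}(\phi',3\eta)$. It then runs $\mathrm{OGD}(\bar y,V/\sqrt m)$ from their mean $\bar y$. By Fact A.2, it suffices to analyze an expert with $\|\phi'-\phi\|\le\eta$, where $\mathbf R(\phi,\eta)\le r$.

By Lemma B.1, the first phase has expected regret at most $r+5\eta k$. Every partial sum of $\ell_i(y_i)-\ell_i(\psi_i)$ has expectation at least $-r$. The same lemma therefore gives $\mathbb E\|y_i-\psi_i\|^2\le V^2$ for $i\le k$.

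Let $\bar\psi$ be the mean of $\psi_1,\dots,\psi_k$. By convexity, $\mathbb E\|\bar y-\bar\psi\|^2\le V^2$ and $\mathbb E\Delta_{\mathcal P}(\bar\psi)\le r/k$. Given the task, $\bar\psi$ is independent of the later losses. So by Fact A.1 the second phase has expected regret at most $mr/k+V\sqrt m$.

Since $\eta k\le\xi\sqrt{k/m}$, the total is

$$O\big(r+mr/k+\xi\sqrt{k/m}+\sqrt{r\xi}\big).$$

This is $O(r+r^{1/3}\xi^{2/3})$ by (4) and the identity $\sqrt{r\xi}=r^{1/4}(r^{1/3}\xi^{2/3})^{3/4}$. ∎

### B.3 Adversarial Tasks

**Proof of the upper bounds in Theorem 5.1.** For the unrestricted bound, take the experts $\mathrm{OGD}(\phi',3\eta)$ over an $\eta$-net. Lemma B.1 and Fact A.2 give $\mathcal E_T\le5\xi+o_T(1)$.

For the query-limited bound, Lemma B.1 shows that $\mathrm{OGD}(0,3D/\sqrt m)$ has $\mathcal E_T\le5D\sqrt m$. It remains to attain $O(\xi\sqrt m)$.

Play $\theta_{t,i}=\mathrm{Proj}_\Theta(w_{t,i})$ for $w_{t,i}=\phi_t+y_{t,i}$, with $\phi_t$ and $y_{t,i}$ chosen below. Following [5], set $g_{t,i}=\nabla\ell_{t,i}(\theta_{t,i})+\nu_{t,i}$. Here $\nu_{t,i}$ is the unit vector along $w_{t,i}-\theta_{t,i}$, or zero if these points agree. Dropping indices, every $u\in\Theta$ satisfies

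$$\langle g,w-u\rangle=\langle\nabla\ell(\theta),\theta-u\rangle+\langle\nabla\ell(\theta)+\nu,w-\theta\rangle+\langle\nu,\theta-u\rangle\ge\ell(\theta)-\ell(u),$$

because the last two inner products are nonnegative.

Write $\psi_{t,i}^\phi=\phi+p_{t,i}$. Within each task, the path $p_{t,i}$ starts at $0$ and has length at most $\xi$. The total excess loss against $\phi$ is at most

$$\sum_t\Big\langle\sum_ig_{t,i},\,\phi_t-\phi\Big\rangle+\sum_{t,i}\langle g_{t,i},y_{t,i}-p_{t,i}\rangle.$$

Choose $\phi_t$ by OGD across tasks. Since $\|g_{t,i}\|\le2$, Fact A.1 bounds the first sum by $2Dm\sqrt T$.

Choose $y_{t,i}$ by OGD on the ball of radius $\xi$, restarted at $0$ on each task, with step-size $\gamma=\xi/\sqrt m$. On that ball, $\|y-p'\|^2-\|y-p\|^2\le4\xi\|p'-p\|$. Summing (2) therefore bounds each task's share of the second sum by $4\xi^2/(2\gamma)+2\gamma m=4\xi\sqrt m$. ∎

## C Lower Bounds

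### C.1 Guessing Labels

In all constructions, $x\in\mathbb R^n$ denotes the first $n\ge2m$ coordinates of an action. Each task has uniform **labels** $\sigma\in\{\pm1\}^n$ and each round has a uniform **index** $j\in[n]$, all drawn independently.

Call a learner **blind** if each action is a function of the pairs $(j,\sigma_j)$ from earlier rounds and of randomness independent of all labels and indices.

**Lemma C.1.** *Suppose the joint law of the labels, indices, and actions is within total variation $1/20$ of that of a blind learner. Then in every round $\Pr(\sigma_jx_j\le0)\ge1/5$.*

*Proof.* With probability at least $1/2$, the index has not yet appeared in its task. In that case $\sigma_j$ is a uniform sign independent of $j$ and of a blind learner's action. The probability is thus at least $1/4-1/20$. ∎

Let $\chi$ denote a convex nondecreasing function that vanishes exactly on $(-\infty,0]$. Under the hypothesis of Lemma C.1, a loss that is at least $\chi(a-\sigma_jx_j)$ costs the learner at least $\chi(a)/5$ in expectation.

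**Lemma C.2.** *Let $n=2m$ and $0<a\le D/\sqrt n$, and take the losses $\chi(a-\sigma_jx_j)$. Then $\mathbf R(0,\eta)\le m\chi(a)$, and every meta-learner has $\bar{\mathbf R}_T\ge m\chi(a)/5$.*

*Proof.* The point $x=a\sigma$ has zero risk, and every learner is blind. Gradient steps and projections both preserve the inequalities $\sigma_jx_j\ge0$, so OGD from $0$ pays at most $\chi(a)$ per round. ∎

### C.2 Unrestricted Meta-Learners

**Lemma C.3.** *Let $k$ be an integer with $1\le k\le\min\{m,D^2/\eta^2\}$, and let $0<a\le\frac\eta{28}\sqrt{k/m}$. For every $T$ and every meta-learner there is a $(3ak,\eta)$-environment on which $\bar{\mathbf R}_T\ge am/5$. In it, the benchmark's gradients vanish after round $k$.*

*Proof.* **Construction.** Let $p=\lceil2m/k\rceil\le3m/k$ and $n=kp$. Then $2m\le n<3m$ and $a\le\eta/(16\sqrt p)$. We use the coordinates

$$x=(x^1,\dots,x^k)\in(\mathbb R^p)^k,\qquad w\in\mathbb R^k,\qquad z\in\mathbb R,$$

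of which there are at most $4m$. Let $N=100\cdot2^{nT}$ and $z_l=lD/(2N)$ for $l\in[N]$.

An environment is specified by a row $l^*\in[N]$. A task consists of a table of independent uniform vectors $\tau_1,\dots,\tau_N\in\{\pm1\}^n$, and its labels are $\sigma=\tau_{l^*}$. Sign vectors are split into blocks in the same way as $x$. For $l\in[N]$, $b\in[k]$, and $\nu\in\{\pm1\}^p$, define the affine function

$$h_{l,b,\nu}=2a+\frac{w_b}2-\frac{\langle\nu,x^b\rangle}{4\sqrt p}+\varepsilon(2z_lz-z_l^2)+\varepsilon^2\big(\mathbf 1\{\nu=\tau_l^b\}-2b\big).$$

Here $\varepsilon>0$ is sufficiently small in terms of $N,k,a,\eta,D$. The loss with index $j$ is

$$\ell_j=\max\Big\{0,\ \ a-\sigma_jx_j,\ \ \max_{l,b,\nu}h_{l,b,\nu}\Big\}.$$

It is convex. It is also $1$-Lipschitz, since $\|\nabla h_{l,b,\nu}\|^2\le5/16+\varepsilon^2D^2$.

**The benchmark.** Start at $\phi=(0,0,z_{l^*})$. We claim that after $i\le k$ steps, $z=z_{l^*}(1-2\varepsilon\eta i)$ and

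$$(x^b,w_b)=\Big(\frac{\eta\sigma^b}{4\sqrt p},-\frac\eta2\Big)\ \text{ for }b\le i,\qquad(x^b,w_b)=(0,0)\ \text{ for }b>i.$$

Such a point has squared norm at most $5k\eta^2/16+D^2/4<D^2$, so no projection occurs. At this point:

- The term $a-\sigma_jx_j$ is at most $a$.
- Pieces with $b\le i$ have value at most $2a-\eta/4+\eta/16+O(\varepsilon)$, which is negative because $2a\le\eta/8$.
- Pieces with $b>i$ have value $2a+\varepsilon z^2-\varepsilon(z-z_l)^2+\varepsilon^2(\mathbf 1\{\nu=\tau_l^b\}-2b)$, which lies in $(a,3a)$.

For small $\varepsilon$, the unique $z_l$ nearest to $z$ is $z_{l^*}$. So if $i<k$, the unique maximal piece is $(l^*,i+1,\sigma^{i+1})$, whatever the index $j$. Its gradient step proves the claim for $i+1$.

After $k$ steps, all pieces and all terms $a-\sigma_jx_j$ are negative. The iterate then has zero risk and stops moving. Hence $\mathbf R(\phi,\eta)\le3ak$.

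**The meta-learner.** Draw $l^*$ uniformly. Let $Y_l\in\{\pm1\}^{nT}$ collect row $l$ of all $T$ tables, and let $\Sigma=Y_{l^*}$ collect all labels. Compare this with the experiment in which $\Sigma$ is uniform and independent of the tables. There the learner is blind, because each loss is determined by its table and the pair $(j,\sigma_j)$.

The likelihood ratio of $(Y,\Sigma)$ between the two experiments is

$$\frac{2^{nT}}N\sum_{l=1}^N\mathbf 1\{Y_l=\Sigma\}.$$

In the second experiment it has mean $1$ and variance at most $2^{nT}/N=1/100$. The total variation distance is therefore at most $1/20$. Lemma C.1 gives $\bar{\mathbf R}_T\ge am/5$ on average over $l^*$, and hence for some $l^*$. ∎

**Proof of the lower bound in Theorem 4.1.** If $r\ge\xi$, then $\rho_{\rm unr}\le\min\{2r,D\sqrt m\}$. Apply Lemma C.2 with $\chi(s)=s_+$ and $a=\min\{r/m,D/\sqrt{2m}\}$.

If $r<\xi$, then $k^*<m$. Apply Lemma C.3 with

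$$k=\max\big\{1,\lfloor\min\{k^*,D^2/\eta^2\}\rfloor\big\},\qquad a=\min\Big\{\frac\eta{28}\sqrt{\frac km},\ \frac r{3k}\Big\}.$$

This gives an $(r,\eta)$-environment with $\bar{\mathbf R}_T=\Omega(\min\{\xi\sqrt{k/m},\,mr/k\})$. If $k^*<1$, the minimum equals $mr$ by (4). Otherwise $k\le k^*$, and the minimum is

$$\xi\sqrt{k/m}=\Omega\big(\min\{r^{1/3}\xi^{2/3},D\sqrt m\}\big).$$

Since $r\le r^{1/3}\xi^{2/3}$, both cases give $\Omega(\rho_{\rm unr})$. ∎

**Proof of Corollary 4.1.** Apply Lemma C.3 with $k=1$, $\eta=D$, and $a=D/(28\sqrt m)$. Only one of the benchmark's gradients is nonzero, and $\|\theta^*-\phi\|\le2D$. ∎

### C.3 Query-Limited Meta-Learners

Let $n=2m$ and write $\theta=(x,w)\in\mathbb R^n\times\mathbb R^{d-n}$. An environment is now specified by a unit vector $z$, drawn uniformly from $\{\pm(d-n)^{-1/2}\}^{d-n}$. For a task with labels $\sigma$, define

$$\phi=(0,\ 0.9Dz),\qquad v=\Big(\frac{5\sigma}{13\sqrt n},\ -\frac{12z}{13}\Big),\qquad\pi(\theta)=\langle v,\theta-\phi\rangle.$$

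The point $\phi$ is common to all tasks. Moving along the unit vector $v$ raises every margin $\sigma_jx_j$.

**Lemma C.4.** *Let $0<a\le D/\sqrt n$. Suppose round $i$ of each task has loss $f_i(\pi(\theta))+\chi(a-\sigma_jx_j)$, where $f_i\ge0$ vanishes on $[D/10,\infty)$. The $\chi$ term may be omitted in a fixed set of rounds. Then $(a\sigma,0)$ has zero loss in every round, and every query-limited meta-learner satisfies the hypothesis of Lemma C.1.*

*Proof.* If $\theta\in\Theta$ and $\langle z,w\rangle\le D/4$, then $\pi(\theta)\ge(10.8-5-3)D/13>D/10$. So every $f_i\circ\pi$ vanishes near $\theta$. In particular this holds when $w=0$, which proves the first claim.

Run the learner, with the same coins, on the losses with the $f_i$ terms deleted. This run is blind and independent of $z$. Its minimum-norm task optima have $w=0$, so they are also the minimum-norm optima of the real tasks.

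The two runs therefore agree unless some query of the blind run has $\langle z,w\rangle>D/4$. By Hoeffding's inequality, each query does so with probability at most $e^{-(d-n)/32}\le e^{-d/64}$. A union bound over the queries gives $1/20$. ∎

We next build the slope. Let $\Lambda=\log m>3$ and

$$\omega(s)=\begin{cases}1-s&s\le0,\\ e^{-s}&0\le s\le\Lambda,\\ e^{-\Lambda}\big(1-\frac{s-\Lambda}2\big)_+^2&s\ge\Lambda.\end{cases}$$

This function is convex, nonincreasing, $1$-Lipschitz, and $1$-smooth, and it vanishes on $[2\Lambda,\infty)$. For a scale $\lambda>0$, set

$$f(s)=\frac{\lambda^2}{\eta\sqrt m}\,\omega\Big(\frac s\lambda\Big),\qquad a=\frac{\lambda\Lambda}{30\sqrt m},\qquad k=\lceil m^{3/4}\rceil.$$

Then $f$ is $\frac\lambda{\eta\sqrt m}$-Lipschitz and $\frac1{\eta\sqrt m}$-smooth.

**Lemma C.5.** *Suppose $\chi$ is differentiable, $\lambda\Lambda\le D/20$, and $\eta\chi'(a)\sqrt k\le\lambda\Lambda/3$. For the losses $f(\pi(\theta))+\chi(a-\sigma_jx_j)$ and every $z$,*

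$$\mathbf R(\phi,\eta)\le\lambda^2\Lambda/\eta+k\chi(a).$$

*Every query-limited meta-learner has $\bar{\mathbf R}_T\ge m\chi(a)/5$ for some $z$.*

*Proof.* The second claim follows from Lemmas C.1 and C.4, since $f$ vanishes beyond $2\lambda\Lambda\le D/10$. For the first, we analyze the unprojected iterates and then check that they stay in $\Theta$.

The iterates have the form $\psi_i=\phi+\alpha_iv+(\zeta_i,0)$. Here $\alpha_i$ accumulates the steps due to $f$, and $\zeta_i$ those due to $\chi$. Both $\alpha_i$ and each $\sigma_j\zeta_{i,j}$ start at $0$ and never decrease. Thus

$$\pi_i:=\pi(\psi_i)=\alpha_i+\frac{5\|\zeta_i\|_1}{13\sqrt n},\qquad\sigma_jx_j=\frac{5\alpha_i}{13\sqrt n}+|\zeta_{i,j}|\ge0.$$

So each $\chi$ term costs at most $\chi(a)$ and causes a step of length at most $\eta\chi'(a)$.

**Cost of $f$.** While $\pi_i\le\lambda\Lambda$, we have $\pi_{i+1}\ge\pi_i+\lambda e^{-\pi_i/\lambda}/\sqrt m$. This implies $e^{\pi_{i+1}/\lambda}\ge e^{\pi_i/\lambda}+1/\sqrt m$. Afterwards $e^{\pi_i/\lambda}\ge m\ge1+\sqrt m$. Hence

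$$e^{\pi_i/\lambda}\ge1+\frac{i-1}{\sqrt m}\qquad\text{for all }i\le m+1.\tag{7}$$

Since $\omega$ is nonincreasing,

$$\sum_{i\le m}f(\pi_i)\le\frac{\lambda^2}\eta\sum_{i\le m}\frac1{\sqrt m+i-1}\le\frac{\lambda^2\Lambda}\eta.$$

**Cost of $\chi$.** By (7), $\pi_{k+1}\ge\lambda\Lambda/4$. The contribution of $\zeta_{k+1}$ to this quantity is at most

$$\frac{5k\eta\chi'(a)}{13\sqrt n}\le\frac5{13\sqrt2}\cdot\frac{\lambda\Lambda}3\le\frac{\lambda\Lambda}8.$$

So $\alpha_{k+1}\ge\lambda\Lambda/8$, and from round $k+1$ on every margin is at least $5\lambda\Lambda/(104\sqrt{2m})\ge a$. The $\chi$ terms therefore cost at most $k\chi(a)$ in total.

**Feasibility.** Let $S=2\lambda\Lambda\le D/10$. The function $f$ is $1/\eta$-smooth and vanishes beyond $S$, so

$$\alpha_{i+1}-\alpha_i=\eta|f'(\pi_i)|\le(S-\pi_i)_+\le(S-\alpha_i)_+.$$

Thus $\alpha_i\le S$. At most $k$ coordinates of $\zeta_i$ are nonzero, and a coordinate changes only while its magnitude is below $a$. Hence $\|\zeta_i\|\le\sqrt k(a+\eta\chi'(a))\le S/2$. It follows that $\|x\|\le S$ and $\|w\|\le0.9D$, so $\psi_i\in\Theta$. ∎

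In the next two proofs we take

$$\lambda=\min\Big\{\sqrt{\frac{\eta r}{2\Lambda}},\ \frac D{20\Lambda}\Big\},\qquad\text{so that}\qquad r\ge\frac{2\lambda^2\Lambda}\eta.\tag{8}$$

**Proof of Theorem 4.2.** The upper bound is Theorem 3.1. For the lower bound, let

$$W=\lambda\Lambda\sqrt m=\Theta\big(\min\{\sqrt{r\xi\Lambda},\,D\sqrt m\}\big).$$

Then $\rho_{\rm qry}=O(\rho_{\rm unr}+W)$, and Theorem 4.1 already forces regret $\Omega(\rho_{\rm unr})$. It therefore suffices either to force regret $\Omega(W)$, or to show that $W=O(r+r^{1/3}\xi^{2/3})$, in which case $\rho_{\rm qry}=O(\rho_{\rm unr})$.

*Case 1: $\lambda>\eta\sqrt m/2$.* By (8), $W\le r$.

*Case 2: $\lambda<\eta m^{3/8}$.* By (8),

$$\frac{W^3}{r\xi^2}\le\frac{\lambda\Lambda^2}{2\eta\sqrt m}\le\Lambda^2m^{-1/8}=O(1).$$

*Case 3: $\eta m^{3/8}\le\lambda\le\eta\sqrt m/2$.* Define $\chi$ by $\chi'(s)=\frac12\min\{s_+/a,1\}$, so that $\chi(a)=a/4$. Both $f$ and $\chi$ are $\frac12$-Lipschitz, so the losses are $1$-Lipschitz. Since $k\le2m^{3/4}$,

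$$\eta\chi'(a)\sqrt k\le\lambda\le\frac{\lambda\Lambda}3,\qquad k\chi(a)\le\frac{m^{1/4}\lambda\Lambda}{60}\le\frac{\lambda^2\Lambda}\eta.$$

Lemma C.5 and (8) give an $(r,\eta)$-environment with $\bar{\mathbf R}_T\ge am/20=W/600$. ∎

**Proof of the lower bounds in Theorem 4.3.** Let $\chi(s)=\frac\beta4s_+^2$. Lemma C.2 with $a=\min\{\sqrt{r/(\beta m)},D/\sqrt{2m}\}$ forces $\Omega(\min\{r,\beta D^2\})$ for every meta-learner. This settles the unrestricted case, and also the query-limited case when $\eta\beta\Lambda<2$.

Otherwise $\eta\beta\ge2/\sqrt m$, so the losses of Lemma C.5 are $\beta$-smooth. With $a$ as in that lemma, the bound $\eta\beta\le1$ gives

$$\eta\chi'(a)\sqrt k\le\frac{a\sqrt m}2\le\frac{\lambda\Lambda}3,\qquad k\chi(a)\le\frac{\lambda^2\Lambda^2}{1800\,\eta\,m^{1/4}}\le\frac{\lambda^2\Lambda}\eta.$$

We obtain a smooth and realizable $(r,\eta)$-environment with

$$\bar{\mathbf R}_T\ge\frac{\beta\lambda^2\Lambda^2}{18000}=\Omega\big(\min\{r\eta\beta\Lambda,\ \beta D^2\}\big).\qquad∎$$

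### C.4 Adversarial Tasks

**Proof of the lower bounds in Theorem 5.1.** It suffices to give a distribution over loss sequences with large expected excess loss.

For unrestricted meta-learners, use Lemma C.3 with $k=\lfloor m/30\rfloor$ and $a=\frac\eta{28}\sqrt{k/m}$. This is allowed because $D^2/\eta^2\ge m$. The expected excess loss is at least $am/5-3ak\ge am/10=\Omega(\xi)$.

For query-limited meta-learners, use the vectors $\phi,v$ and the function $\pi$ of Section C.3, and set

$$k=\lfloor m/2\rfloor,\qquad g=\min\Big\{1,\frac D{10\eta k}\Big\},\qquad a=\frac{\eta gk}{3\sqrt n},\qquad0<\varepsilon<\eta g.$$

In round $i\le k$ the loss is $g\cdot\big(\eta g(i-1)+\varepsilon-\pi(\theta)\big)_+$. In later rounds it is $(a-\sigma_jx_j)_+$. Since $\eta gk\le D/10$, Lemma C.4 applies. By Lemma C.1, the learner's expected loss per task is at least

$$am/10=\Omega(\min\{\xi,D\}\sqrt m).$$

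The benchmark plays $\psi_i=\phi+\eta g(i-1)v\in\Theta$ for $i\le k+1$, and pays $g\varepsilon$ in each of the first $k$ rounds. All its margins then equal $5\eta gk/(13\sqrt n)>a$, so it pays nothing further. Taking $\varepsilon$ small enough completes the proof. ∎
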